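# The Log-Sobolev Deficit as the Cost of a Gaussian Mixture, via Noise Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian logarithmic Sobolev inequality is an equality for translates of the standard Gaussian, and nearly an equality for mixtures of translates whose weights have low entropy. Eldan, Lehec and Shenfeld asked whether every distribution with a small deficit is close to such a mixture, with constants that do not depend on the dimension.

We answer this question affirmatively, by characterizing the deficit up to a constant. Split a distribution into components, and charge the entropy of the weights plus half the average Fisher divergence of the components from unit-covariance Gaussians. In every dimension, the optimal cost lies between the deficit and 40 times the deficit. The split is produced by an encoder that adds Gaussian noise twice: first to the data, and then to the predicted score.

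As consequences, we obtain dimension-free stability relative to Gaussian mixtures in Wasserstein distance, KL divergence and Fisher divergence, with explicit constants.

## 1 Introduction

Let $\gamma_m=\mathcal N(m,\mathbf I)$ on $\mathbb R^d$, and let $\gamma=\gamma_0$. Write $D_F(q\|p)=\mathbb E_q|\nabla\log(q/p)|^2$ for the Fisher divergence. The logarithmic Sobolev inequality (Stam, 1959; Gross, 1975) states that the *deficit* is nonnegative:

$$\delta(q):=\tfrac12D_F(q\|\gamma)-D_{KL}(q\|\gamma)\ \ge\ 0. \tag{1}$$

The deficit vanishes exactly when $q=\gamma_m$ for some $m$ (Carlen, 1991).

A small deficit does not force $q$ to be near a single $\gamma_m$ in the Wasserstein distance $W_2$. If $\pi$ is a discrete distribution on $\mathbb R^d$ with Shannon entropy $H(\pi)$, then $\delta(\pi*\gamma)\le H(\pi)$, however far apart its atoms are. Eldan, Lehec and Shenfeld (2020) made this observation and asked for a converse:

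> Is there a universal constant $C$ such that every $q$ admits a discrete $\pi$ with $H(\pi)\le C\delta(q)$ and $W_2^2(q,\pi*\gamma)\le C\delta(q)$?

We prove that there is. Our averaging over noise levels follows an idea of Kingma and Gao (2023) about diffusion objectives. Through integration by parts, they identify a monotonically weighted integral over noise levels with an expectation over data augmented by a random amount of Gaussian noise. The deficit is also an integral over noise levels. Read in their way, it says that the score predicted from an augmented sample is on average both accurate and slowly varying. These two properties make the prediction a good input to an encoder, whose output will label the mixture component.

The remaining sections develop this argument:

- Section 2 sets up the forward process and the mixture model.
- Section 3 writes the deficit as an expectation under the augmentation that corresponds to sigmoidal weighting.
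- Section 4 proves that the deficit and the optimal cost of a mixture agree up to a factor of 40.
- Section 5 derives the stability bounds, including the answer to the question above.

### 1.1 Related work

The closest work is that of Eldan, Lehec and Shenfeld (2020). They proved $\inf_\nu W_2^3(q,\nu*\gamma)\le C\sqrt d\,\delta(q)$, with no control on the entropy of $\nu$. We know of no earlier answer to their question. Bounds on the Wasserstein distance to a single Gaussian need further assumptions, such as a second-moment bound (Bobkov et al., 2014) or a Poincaré inequality (Fathi et al., 2016). Dolbeault et al. (2025) proved unconditional, dimension-free stability in an $L^2$ distance of Hellinger type. That distance is bounded, so it says nothing about large deficits, which are typical in high dimension. Our theorem covers deficits of every size, and Section 5.3 recovers their log-Sobolev result.

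Several ingredients are known. The identities of Lemma 1 go back to Bakry and Émery (1985), and appear in stochastic form in Eldan, Lehec and Shenfeld (2020). Eldan (2018) and Austin (2019) decompose a measure when the gradient of its log-density has low complexity. El Alaoui and Montanari (2022) decompose a measure by conditioning on a Gaussian observation. Aras et al. (2019) bound mutual information by applying a log-Sobolev inequality to a posterior. Our main new step is to use this last device on a noisy observation of the distribution's *own predicted score*. The deficit then pays for every term.

## 2 Model

Throughout, $x\sim q$ and $D_F(q\|\gamma)<\infty$. Finiteness of $D_F$ includes the requirement that $q$ has a density in $W^{1,1}_{\rm loc}$. By (1), $D_{KL}(q\|\gamma)$ is finite, and hence so is $\mathbb E|x|^2$. Logarithms are natural, $\|\cdot\|$ is the Frobenius norm, and $I(\cdot\,;\cdot)$ is mutual information.

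Define the *residual score*

$$r:=\nabla\log(q/\gamma)(x).$$

It equals the constant $m$ when $q=\gamma_m$. Since $\int\nabla q=0$, we have $\mathbb Er=\mathbb Ex$. Expanding both divergences then shows that

$$\delta(q)=\tfrac12D_F(q\|\gamma_m)-D_{KL}(q\|\gamma_m)\qquad\text{for every }m. \tag{2}$$

### 2.1 Forward process and noise schedule

We use the variance-preserving process

$$z_t=\alpha_tx+\sigma_t\epsilon,\qquad \alpha_t^2=1-t,\quad\sigma_t^2=t,\quad t\in(0,1),$$

where $\epsilon\sim\gamma$ is independent of $x$. The log signal-to-noise ratio is $\lambda_t=\log((1-t)/t)$, and $q_t$ denotes the law of $z_t$.

Let $\hat r_t(z)=\mathbb E[r\mid z_t=z]$ be the optimal prediction of the residual score. Write $r_t=\hat r_t(z_t)$ for its value and $\Gamma_t=\nabla\hat r_t(z_t)$ for its Jacobian. We track three quantities:

$$e(t)=\mathbb E|r-r_t|^2,\qquad c(t)=\mathbb E\|\Gamma_t\|^2,\qquad \delta_t=\delta(q_t).$$

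These are the error of the prediction, its sensitivity to the input, and the remaining deficit.

### 2.2 Mixture model

A *decomposition* of $q$ is a finite or countable mixture $q=\sum_k\pi_kq_k$ of probability distributions, together with centers $m_k\in\mathbb R^d$. The associated generative model is $\sum_k\pi_k\gamma_{m_k}$. The optimal cost of a decomposition is

$$\mathcal C(q):=\inf\Big\{H(\pi)+\tfrac12\sum_k\pi_kD_F(q_k\|\gamma_{m_k})\Big\}. \tag{3}$$

Any randomized encoder from $x$ to a discrete label gives a decomposition, with $q_k$ the conditional law of $x$ given the label $k$.

## 3 The deficit as a weighted objective

In Appendix A.1 we verify the following identities.

**Lemma 1.** *For $0<t<1$, the map $\hat r_t$ is smooth, $\Gamma_t$ is symmetric, $c(t)$ is finite, and $\nabla\log(q_t/\gamma)=\alpha_t\hat r_t$. Moreover,*

$$\delta(q)=\frac12\int_0^1c(\tau)\,d\tau,\qquad \delta_t=\frac12\int_t^1c(\tau)\,d\tau,\qquad e(t)=\int_0^t\frac{c(\tau)}{1-\tau}\,d\tau. \tag{4}$$

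### 3.1 Monotonic weighting

Let $w$ be a continuously differentiable weighting that increases from $w(0)=0$ to $w(1)=1$. Following Kingma and Gao (2023), regard $p_w=w'$ as the density of an augmentation level. Integration by parts, justified here by Tonelli's theorem, gives

$$\mathbb E_{p_w}[\delta_t]=\frac12\int_0^1w\,c\,dt,\qquad \mathbb E_{p_w}[e(t)]=\int_0^1\frac{1-w}{1-t}\,c\,dt,\qquad \mathbb E_{p_w}[c(t)]=\int_0^1w'\,c\,dt.$$

We need all three to be controlled by $\int c$. Too little augmentation makes $w'$ large near $t=0$. Too much makes $(1-w)/(1-t)$ large near $t=1$.

The sigmoidal weighting $w=\operatorname{sigmoid}(-\lambda_t)=t$ balances the two exactly. For this choice,

$$\boxed{\ \mathbb E_{p_w}[e(t)]=\mathbb E_{p_w}[c(t)]=2\delta(q),\qquad \mathbb E_{p_w}[\delta_t]=\frac12\int_0^1t\,c(t)\,dt\ } \tag{5}$$

We use this weighting from now on, so $p_w$ is uniform on $(0,1)$.

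## 4 The deficit as the cost of a Gaussian mixture

> **Theorem 1.** *In every dimension, every distribution $q$ with $D_F(q\|\gamma)<\infty$ satisfies*
> $$\delta(q)\le\mathcal C(q)\le40\,\delta(q).$$
> *Moreover, some decomposition has cost at most $40\,\delta(q)$.*

**The lower bound.** Take a decomposition of finite cost. By convexity, $D_F(q\|\gamma)\le\sum_k\pi_kD_F(q_k\|\gamma)$. By the chain rule,

$$\sum_k\pi_kD_{KL}(q_k\|\gamma)=D_{KL}(q\|\gamma)+I(x;k)\le D_{KL}(q\|\gamma)+H(\pi).$$

Thus $\delta(q)\le H(\pi)+\sum_k\pi_k\delta(q_k)$. By (2), $\delta(q_k)\le\frac12D_F(q_k\|\gamma_{m_k})$, so $\delta(q)\le\mathcal C(q)$.

**The encoder.** For the upper bound, fix $t\in(0,1)$ and $s>0$. Add independent noise $n\sim\gamma$ to the predicted score:

$$\boxed{\ u=\sqrt s\,\hat r_t(z_t)+n\ } \tag{6}$$

Write

$$\mathcal I=I(z_t;u)=I(r_t;u),\qquad \bar r=\mathbb E[r_t\mid u],\qquad \mathcal D=\mathbb E|r_t-\bar r|^2.$$

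The central observation is that $u$ carries little information and still determines $r_t$ accurately.

**Lemma 2.** $\ \mathcal I\le\delta_t+\frac s2c(t)$ *and* $\mathcal D\le2\mathcal I/s$.

*Proof.* By Bayes' rule and Lemma 1,

$$\nabla\log\frac{q_t(\cdot\mid u)}{\gamma}(z_t)=\alpha_tr_t+\sqrt s\,\Gamma_tn.$$

The two terms are orthogonal in $L^2$, because $n$ is centered and independent of $z_t$. Therefore

$$\mathbb E\,D_F(q_t(\cdot\mid u)\|\gamma)=D_F(q_t\|\gamma)+s\,c(t).$$

The chain rule gives

$$\mathbb E\,D_{KL}(q_t(\cdot\mid u)\|\gamma)=D_{KL}(q_t\|\gamma)+\mathcal I.$$

Apply (1) to $q_t(\cdot\mid u)$ and average over $u$. This proves the first claim.

By the I-MMSE formula, stated in (11) below, $\mathcal I$ is half the integral of the minimum mean-square error of $r_t$ over signal-to-noise ratios in $[0,s]$. This error is nonincreasing and equals $\mathcal D$ at $s$. Hence $\mathcal I\ge s\mathcal D/2$. ∎

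**The components.** Conditioning on the encoder's output changes the score of the clean data only slightly. In Appendix A.2 we prove:

**Lemma 3.** *Let $y$ be either $u$ itself or a measurable function of $u$ with countably many values. For any square-integrable choice of centers $m(y)$,*

$$\tfrac12\,\mathbb E\,D_F\big(q(\cdot\mid y)\,\|\,\gamma_{m(y)}\big)\le\tfrac12e(t)+\mathbb E|r_t-m(y)|^2+s(1-t)c(t). \tag{7}$$

**A discrete label.** We next turn $u$ into a label of small entropy. Standard one-shot coding bounds lose an additive constant, which is too much when the deficit is small. In Appendix A.3 we prove a bound without this loss.

**Lemma 4.** *Let $\nu$ be a probability measure on $\mathbb R^d$, and set $g(v)=-\log\int e^{-|v-v'|^2}\nu(dv')$. For every random vector $Y$, there are a measurable map $\kappa:\mathbb R^d\to\{0,1,2,\dots\}$ and points $m_j$ such that*

$$H(\kappa(Y))+\mathbb E|Y-m_{\kappa(Y)}|^2\le3\,\mathbb Eg(Y)+2\int g\,d\nu.$$

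Now take $s=2$, so that $\mathcal D\le\mathcal I\le\delta_t+c(t)$. Let $\nu$ be the law of $r_t$, and let $\nu_u$ be its conditional law given $u$. The Gibbs variational inequality gives, for every $v$,

$$g(v)\le\int|v-v'|^2\,\nu_u(dv')+D_{KL}(\nu_u\|\nu).$$

Substituting first $v=\bar r$ and then $v=r_t$, and taking expectations, we get

$$\mathbb Eg(\bar r)\le\mathcal D+\mathcal I\le2\mathcal I,\qquad \int g\,d\nu\le2\mathcal D+\mathcal I\le3\mathcal I.$$

Apply Lemma 4 with $Y=\bar r$. Let $k=\kappa(\bar r)$ have law $\pi$, and discard labels of probability zero. Since $k$ is a function of $u$, we have $\mathbb E|r_t-m_k|^2=\mathcal D+\mathbb E|\bar r-m_k|^2$. Consequently,

$$H(\pi)+\mathbb E|r_t-m_k|^2\le\mathcal D+6\mathcal I+6\mathcal I\le13\big(\delta_t+c(t)\big). \tag{8}$$

By (7) and (8), the decomposition $q_k=q(\cdot\mid k)$ has cost at most

$$B(t):=13\,\delta_t+(15-2t)\,c(t)+\tfrac12e(t).$$

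**Averaging over the augmentation.** By (4) and (5),

$$\mathbb E_{p_w}[B(t)]=\int_0^1\Big(\frac{13}2t+15-2t+\frac12\Big)c(t)\,dt\le20\int_0^1c(t)\,dt=40\,\delta(q).$$

Some $t\in(0,1)$ therefore has $B(t)\le40\,\delta(q)$. This proves Theorem 1. ∎

For later use, note that the same decomposition satisfies

$$\mathbb E|r-m_k|^2=e(t)+\mathbb E|r_t-m_k|^2\le2B(t)\le80\,\delta(q). \tag{9}$$

## 5 Stability bounds

### 5.1 Wasserstein distance and KL divergence

The next statement answers the question of Eldan, Lehec and Shenfeld.

**Corollary 1.** *There is a discrete distribution $\pi$ on $\mathbb R^d$ such that*

$$H(\pi)+\tfrac12W_2^2(q,\pi*\gamma)\le40\,\delta(q)\qquad\text{and}\qquad H(\pi)+D_{KL}(q\|\pi*\gamma)\le40\,\delta(q).$$

*Proof.* Take the decomposition from Theorem 1 and place mass $\pi_k$ at $m_k$. Merging equal centers only lowers the entropy. The transport inequality of Talagrand (1996), followed by (1) and (2), gives

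$$\tfrac12W_2^2(q_k,\gamma_{m_k})\le D_{KL}(q_k\|\gamma_{m_k})\le\tfrac12D_F(q_k\|\gamma_{m_k}).$$

Average over $k$, using the joint convexity of $W_2^2$ and of $D_{KL}$. ∎

### 5.2 Fisher divergence

Fisher divergence is not jointly convex, so this argument does not compare the score of $q$ with the score of a mixture. A change of mixture weights, analyzed in Appendix B, does.

**Theorem 2.** *There is a discrete distribution $\tilde\pi$ on $\mathbb R^d$ such that*

$$H(\tilde\pi)\le40\,\delta(q),\qquad D_{KL}(q\|\tilde\pi*\gamma)\le40\,\delta(q),\qquad D_F(q\|\tilde\pi*\gamma)\le720\,\delta(q).$$

### 5.3 Continuous mixtures

Omitting the quantization step gives smaller constants. Write $h(q,p)=\|\sqrt q-\sqrt p\|_{L^2(\mathbb R^d)}$ for the Hellinger distance.

**Theorem 3.** *With $\nu$ ranging over all probability measures on $\mathbb R^d$,*

$$\inf_\nu D_{KL}(q\|\nu*\gamma)\le5\,\delta(q),\qquad \inf_mh^2(q,\gamma_m)\le14\,\delta(q).$$

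*Proof.* Take $s=1$ and draw $t\sim p_w$ independently of $(x,\epsilon,n)$. Use the latent variable $y=(t,u)$, which includes the augmentation level, and the center $m(y)=\bar r$. Lemmas 2 and 3, together with (5), give

$$\begin{aligned}
I(x;y)&\le\int_0^1\Big(\delta_t+\frac{c(t)}2\Big)dt=\int_0^1\frac{1+t}2\,c(t)\,dt\le2\,\delta(q),\\
\tfrac12\mathbb E\,D_F(q(\cdot\mid y)\|\gamma_{m(y)})&\le\int_0^1\Big(\frac{e(t)}2+2\delta_t+(2-t)c(t)\Big)dt=5\,\delta(q).
\end{aligned} \tag{10}$$

By (1) and (2), $\mathbb E\,D_{KL}(q(\cdot\mid y)\|\gamma_{m(y)})\le5\delta(q)$. Joint convexity gives the first claim, with $\nu$ the law of $m(y)$.

For the second, use $h^2\le D_{KL}$ and the triangle inequality through $q(\cdot\mid y)$:

$$\big(\mathbb E\,h^2(q,\gamma_{m(y)})\big)^{1/2}\le\sqrt{I(x;y)}+\sqrt{5\delta(q)}\le(\sqrt2+\sqrt5)\sqrt{\delta(q)}.$$

Finally, $(\sqrt2+\sqrt5)^2<14$. ∎

The linear dependence on the deficit is optimal. Take $d=1$ and $q=\mathcal N(0,1-a)$ with $a\downarrow0$. By Jensen's inequality,

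$$D_{KL}(q\|\nu*\gamma)-D_{KL}(q\|\gamma)\ge-\log\int e^{-am^2/2}\,\nu(dm)\ge0,$$

so $\gamma$ is the best mixture. Both $D_{KL}(q\|\gamma)$ and $\delta(q)$ equal $a^2/4+O(a^3)$. The best constant in the first inequality of Theorem 3 therefore lies in $[1,5]$.

## 6 Conclusion and Discussion

Up to a universal factor, the log-Sobolev deficit has two sources: the entropy of a hidden label, and the failure of each labelled component to be a unit-covariance Gaussian. A suitable label is a quantized, noisy copy of the score predicted from the augmented data.

Two questions remain. One is whether the first inequality of Theorem 3 holds with constant 1. The other is whether a similar encoder describes the near-equality cases of other inequalities proved along the heat flow, such as the entropy power inequality.

## References

- E. Aras, K.-Y. Lee, A. Pananjady and T. A. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.
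- T. Austin. The structure of low-complexity Gibbs measures on product spaces. *Annals of Probability*, 2019.
- D. Bakry and M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.
- A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 1991.
- S. G. Bobkov, N. Gozlan, C. Roberto and P.-M. Samson. Bounds on the deficit in the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 2014.
- E. A. Carlen. Superadditivity of Fisher's information and logarithmic Sobolev inequalities. *Journal of Functional Analysis*, 1991.
- J. Dolbeault, M. J. Esteban, A. Figalli, R. L. Frank and M. Loss. Sharp stability for Sobolev and log-Sobolev inequalities, with optimal dimensional dependence. *Cambridge Journal of Mathematics*, 2025.
- A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 2022.
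- R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geometric and Functional Analysis*, 2018.
- R. Eldan, J. Lehec and Y. Shenfeld. Stability of the logarithmic Sobolev inequality via the Föllmer process. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 2020.
- M. Fathi, E. Indrei and M. Ledoux. Quantitative logarithmic Sobolev inequalities and stability estimates. *Discrete and Continuous Dynamical Systems*, 2016.
- L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 1975.
- D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 2005.
- D. P. Kingma and R. Gao. Understanding diffusion objectives as the ELBO with simple data augmentation. *NeurIPS*, 2023.
- C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 2018.
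- M. Payaró and D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Transactions on Information Theory*, 2009.
- A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 1996.

## Appendix A. Main proof

### A.1 Time derivatives (Lemma 1)

We use two published identities. Let $X$ have finite second moment, and let $Y_s=\sqrt sX+N$ with $N\sim\gamma$ independent. Put $\operatorname{mmse}(s)=\mathbb E|X-\mathbb E[X\mid Y_s]|^2$. Then, for $s>0$,

$$I(X;Y_s)=\frac12\int_0^s\operatorname{mmse}(s')\,ds',\qquad \operatorname{mmse}'(s)=-\mathbb E\|\operatorname{Cov}(X\mid Y_s)\|^2. \tag{11}$$

The first is due to Guo et al. (2005), and the second to Payaró and Palomar (2009).

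Write $\hat x_t(z)=\mathbb E[x\mid z_t=z]$ and $C_t=\operatorname{Cov}(x\mid z_t)$. Set $M(t)=\mathbb E\operatorname{tr}C_t$ and $S=\mathbb E|x|^2$.

Since $\nabla\log q(x)=r-x$ is integrable, $q\in W^{1,1}(\mathbb R^d)$. We can therefore differentiate either factor of the Gaussian convolution defining $q_t$:

$$\nabla\log q_t(z)=\frac{\hat r_t(z)-\hat x_t(z)}{\alpha_t}=\frac{\alpha_t\hat x_t(z)-z}{t}.$$

Solving for $\hat r_t$, and using $\nabla\hat x_t(z_t)=\alpha_tC_t/t$, gives

$$\hat r_t(z)=\frac{\hat x_t(z)-\alpha_tz}{t},\qquad \nabla\log\frac{q_t}\gamma=\alpha_t\hat r_t,\qquad \Gamma_t=\frac{\alpha_t}t\Big(\frac{C_t}t-\mathbf I\Big). \tag{12}$$

Thus $\hat r_t$ is smooth and $\Gamma_t$ is symmetric. Also $C_t=(t/\alpha_t^2)\operatorname{Cov}(\epsilon\mid z_t)$, so $c(t)<\infty$.

We have $\mathbb E|\hat x_t(z_t)|^2=S-M(t)$, $\ \mathbb E\langle\hat x_t(z_t),z_t\rangle=\alpha_tS$, and $\mathbb E|z_t|^2=\alpha_t^2S+td$. Hence

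$$\mathbb E|r_t|^2=S+d\Big(\frac1t-1\Big)-\frac{M(t)}{t^2}.$$

The chain rule for KL divergence gives

$$D_{KL}(q_t\|\gamma)=\tfrac12\big[(1-t)S+d(t-1-\log t)\big]-I(x;z_t).$$

Apply (11) with $s=(1-t)/t$. It yields $M'(t)=\mathbb E\|C_t\|^2/t^2$ and $\frac d{dt}I(x;z_t)=-M(t)/(2t^2)$. Therefore

$$\frac d{dt}\mathbb E|r_t|^2=-\frac1{t^2}\,\mathbb E\Big\|\frac{C_t}t-\mathbf I\Big\|^2=-\frac{c(t)}{1-t},\qquad \frac d{dt}D_{KL}(q_t\|\gamma)=-\frac12\mathbb E|r_t|^2.$$

Now $e(t)=\mathbb E|r|^2-\mathbb E|r_t|^2$ and $\delta_t=\frac12(1-t)\mathbb E|r_t|^2-D_{KL}(q_t\|\gamma)$. It follows that

$$e'(t)=\frac{c(t)}{1-t},\qquad \frac d{dt}\delta_t=-\frac{c(t)}2.$$

It remains to identify the boundary values. For every bounded continuous $\psi:\mathbb R^d\to\mathbb R^d$,

$$\limsup_{t\downarrow0}e(t)\le\lim_{t\downarrow0}\mathbb E|r-\psi(z_t)|^2=\mathbb E|r-\psi(x)|^2.$$

Such functions are dense in $L^2(q)$, so $e(t)\to0$. Data processing and lower semicontinuity give $D_{KL}(q_t\|\gamma)\to D_{KL}(q\|\gamma)$. Thus $\delta_t\to\delta(q)$ as $t\downarrow0$. At the other end, $0\le\delta_t\le\frac12(1-t)\mathbb E|r|^2\to0$ as $t\uparrow1$. Integrating the derivatives proves (4). ∎

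### A.2 The score of a component (Lemma 3)

Let $L(y\mid z)$ be the conditional density, or probability, of $y$ given $z_t=z$. For $y=u$, it is the standard Gaussian density at $u-\sqrt s\,\hat r_t(z)$. For a discrete value of positive probability, it is the integral of this density over the corresponding set of values of $u$. In both cases $L$ is bounded, positive and smooth in $z$, and

$$\nabla_z\log L(y\mid z_t)=\mathbb E[\sqrt s\,\Gamma_tn\mid z_t,y]. \tag{13}$$

The likelihood of $y$ given the clean data is $\ell(y\mid x)=\mathbb E_\epsilon L(y\mid\alpha_tx+\sigma_t\epsilon)$. It is smooth and positive in $x$. Gaussian integration by parts gives

$$\nabla_x\ell(y\mid x)=\frac{\alpha_t}{\sigma_t}\mathbb E_\epsilon\big[\epsilon\,L(y\mid\alpha_tx+\sigma_t\epsilon)\big]=\alpha_t\,\mathbb E_\epsilon\nabla_zL(y\mid\alpha_tx+\sigma_t\epsilon),$$

whenever the last expectation converges absolutely. This holds for almost every $(x,y)$. Indeed, by (13), the integral of $\mathbb E_\epsilon|\nabla_zL|$ over $x\sim q$ and over $y$ is at most $\sqrt s\,\mathbb E|\Gamma_tn|<\infty$.

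Set $\xi=\alpha_t\sqrt s\,\Gamma_tn$. Given $z_t$, the pair $(n,y)$ is independent of $x$. Dividing the last display by $\ell$ and using (13) therefore gives

$$\nabla_x\log\ell(y\mid x)=\mathbb E[\xi\mid x,y].$$

By Bayes' rule and Jensen's inequality,

$$\mathbb E\,D_F(q(\cdot\mid y)\|\gamma_{m(y)})=\mathbb E\big|r-m(y)+\mathbb E[\xi\mid x,y]\big|^2\le\mathbb E|r-m(y)+\xi|^2.$$

The vector $r-r_t$ is orthogonal to every square-integrable function of $(z_t,n)$. So the right side equals

$$e(t)+\mathbb E|r_t-m(y)+\xi|^2\le e(t)+2\,\mathbb E|r_t-m(y)|^2+2\,\mathbb E|\xi|^2.$$

Since $\mathbb E|\xi|^2=s(1-t)c(t)$, this is (7). ∎

### A.3 Quantization without an additive loss (Lemma 4)

We adapt the Poisson codebook of Li and El Gamal (2018). We add a default codeword, and thin the rest of the codebook near it. We may assume that the claimed bound is finite.

**The codebook.** Draw $m_0\sim\nu$ and define

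$$\nu_0(dv)=\big(1-e^{-|v-m_0|^2}\big)\nu(dv).$$

The total mass of $\nu_0$ is $1-e^{-g(m_0)}\le\min\{1,g(m_0)\}$. Given $m_0$, let $(m_j,T_j)_{j\ge1}$ be a Poisson process on $\mathbb R^d\times(0,\infty)$ with intensity $\nu_0(dv)\,dT$, ordered by $T_j$. The process is empty if $\nu_0=0$.

Assign penalties $l_0=0$ and $l_j=2\log^+T_j$, and put $Z=\sum_{j\ge0}e^{-l_j}$. Since $\int_0^\infty\min\{1,T^{-2}\}\,dT=2$,

$$\mathbb E\log Z\le\mathbb E[Z-1]\le2\int g\,d\nu. \tag{14}$$

Let

$$\Phi(v)=\min_{j\ge0}\big(|v-m_j|^2+l_j\big),$$

and let $\kappa(v)$ be the first minimizing index. It exists almost surely, because only finitely many penalties lie below any given bound. The numbers $e^{-l_j}/Z$ form a probability distribution, and entropy is at most cross-entropy. So for each realization of the codebook,

$$H(\kappa(Y))+\mathbb E_Y|Y-m_{\kappa(Y)}|^2\le\mathbb E_Y\Phi(Y)+\log Z. \tag{15}$$

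It suffices to show that $\mathbb E\Phi(v)\le3g(v)$ for each fixed $v$. Then (14) and (15) give the claimed bound on average over the codebook, and hence for some realization.

**Conditioning on the default codeword.** Write $g=g(v)$, $a=|v-m_0|^2$ and $A=2g+2$. We claim that

$$\mathbb E[\Phi(v)\mid m_0]\le\min\{a,A\}. \tag{16}$$

If $a\le A$, use the index $0$. Suppose that $a>A$. Since $|v-v'|^2+|v'-m_0|^2\ge a/2$ for all $v'$,

$$b:=\int e^{-|v-v'|^2}\nu_0(dv')\ge e^{-g}-e^{-a/2}\ge e^{-g}(1-e^{-1}).$$

The numbers $T_je^{|v-m_j|^2}$, $j\ge1$, form a Poisson process of rate $b$. Their minimum $T^*$ is exponential, so $\mathbb E[\log T^*\mid m_0]=-\log b-\gamma_{\rm E}$, where $\gamma_{\rm E}>0.57$ is Euler's constant.

Use the index attaining $T^*$. Since $l_j=2\log T_j+2\log^+(1/T_j)$ and $T_j\ge T_1$,

$$\Phi(v)\le2\log T^*+2\log^+(1/T_1).$$

As $\nu_0$ has mass at most 1, we have $\Pr(T_1<\tau\mid m_0)\le\tau$. Thus $\mathbb E[\log^+(1/T_1)\mid m_0]\le1$. Since $-\log(1-e^{-1})<0.46$,

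$$\mathbb E[\Phi(v)\mid m_0]\le2(g+0.46-0.57)+2\le A.$$

This proves (16).

**Averaging over the default codeword.** The function $a\mapsto1-e^{-a}$ is increasing and concave, so

$$\min\{a,A\}\le\frac A{1-e^{-A}}\,(1-e^{-a})\le\Big(A+\frac13\Big)(1-e^{-a}).$$

The last step uses $A/(e^A-1)\le2/(e^2-1)<1/3$ for $A\ge2$. By the definition of $g$, $\mathbb E_{m_0}e^{-a}=e^{-g}$. Hence

$$\mathbb E\Phi(v)\le\Big(2g+\frac73\Big)(1-e^{-g})\le3g.$$

The final inequality is equivalent to $e^g(\frac73-g)\le\frac73+2g$. Equality holds at $g=0$, and the left side has derivative $e^g(\frac43-g)\le e^{1/3}<2$. ∎

## Appendix B. From the components to the score of the mixture

We prove Theorem 2. Take the decomposition constructed in Section 4. By (1) and (2),

$$H(\pi)+\sum_k\pi_kD_{KL}(q_k\|\gamma_{m_k})\le40\,\delta(q). \tag{17}$$

Keep the centers and square the weights:

$$\tilde\pi_k=\frac{\pi_k^2}{\sum_j\pi_j^2},\qquad p=\sum_k\tilde\pi_k\gamma_{m_k}.$$

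This is the device of inflating code lengths from Barron and Cover (1991).

**Entropy.** We have

$$H(\tilde\pi)\le\sum_k\tilde\pi_k\log\frac1{\pi_k}\le\sum_k\pi_k\log\frac1{\pi_k}=H(\pi)\le40\,\delta(q).$$

The second inequality is Chebyshev's association inequality, since $\tilde\pi_k/\pi_k$ increases with $\pi_k$ while $\log(1/\pi_k)$ decreases. As before, merging equal centers only lowers the entropy.

**KL divergence.** We have $D_{KL}(\pi\|\tilde\pi)=H(\pi)+\log\sum_j\pi_j^2\le H(\pi)$. The chain rule, data processing and (17) give $D_{KL}(q\|p)\le40\,\delta(q)$.

**Fisher divergence.** Let $\rho_j(x)=\tilde\pi_j\gamma_{m_j}(x)/p(x)$. The residual score of $p$ is

$$\hat m(x):=\nabla\log(p/\gamma)(x)=\sum_j\rho_j(x)\,m_j.$$

Fix a label $k$. For every $j$,

$$\rho_j\le\min\Big\{1,\frac{\pi_j^2\gamma_{m_j}}{\pi_k^2\gamma_{m_k}}\Big\}\le\frac{\pi_j}{\pi_k}\sqrt{\frac{\gamma_{m_j}}{\gamma_{m_k}}}.$$

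Also $\int\sqrt{\gamma_{m_j}\gamma_{m_k}}=e^{-|m_j-m_k|^2/8}$. Jensen's inequality therefore gives

$$\mathbb E_{\gamma_{m_k}}e^{|\hat m-m_k|^2/8}\le\sum_je^{|m_j-m_k|^2/8}\,\mathbb E_{\gamma_{m_k}}\rho_j\le\frac1{\pi_k}.$$

By the Gibbs variational inequality,

$$\tfrac18\,\mathbb E_{q_k}|\hat m-m_k|^2\le D_{KL}(q_k\|\gamma_{m_k})+\log\frac1{\pi_k}.$$

Averaging over $k\sim\pi$ and using (17) gives $\mathbb E|\hat m(x)-m_k|^2\le320\,\delta(q)$. Combined with (9), this yields

$$D_F(q\|p)=\mathbb E|r-\hat m(x)|^2\le\big(\sqrt{80}+\sqrt{320}\big)^2\delta(q)=720\,\delta(q).\qquad∎$$

## Appendix C. Limitations

The numerical constants have not been optimized. Theorem 2 uses different mixture weights from Corollary 1, and we do not claim a Wasserstein bound for those weights. The encoder uses exact conditional expectations and a random codebook, so the proof establishes existence and does not provide an efficient algorithm.
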